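# False Discovery Control in High-Dimensional Instrumental Variables Regression without Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic variants are often used as instruments to decide which genes affect a phenotype. Available false discovery rate (FDR) procedures test one gene at a time, and so require each reported coefficient to be identified by strong, valid instruments. This paper determines how many discoveries are possible when the first stage has arbitrary rank and strength. For generic effects, the smallest number of false discoveries that can be guaranteed for a list of genes is, to first order, the number of its null genes plus the number of small eigenvalues of its concentration matrix. A missing, weak or invalid instrument therefore costs at most one false discovery, even if it leaves every coefficient unidentified. Consider $s$ candidate genes with effects of order $s^{-1/2}$. When the first stage is unrestricted and has dimensions of order $s$, an eigenvalue is small if it is below $s$. The threshold falls to $\sqrt s$ when the first stage is sparse and the naive regression happens to be accurate. A procedure with a finite-sample FDR guarantee attains these limits, and lower bounds match them design by design, up to slowly growing factors. In particular, FDR control at level $\alpha$ is governed by the $\alpha$-quantile of the spectrum rather than by its minimum.

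## 1 Introduction

Associations between gene expression and a phenotype can be produced by unmeasured confounders. When genotypes are available, instrumental variables (IV) regression offers protection, and the usual product of the analysis is a list of genes with an FDR guarantee. Genetic instruments, however, are seldom ideal. Neighboring genes share regulatory variants (Wainberg et al., 2019), many variants have small effects, and some act on the phenotype through other pathways.

Lin et al. (2015) studied estimation in the high-dimensional IV model, and Lu and Li (2019) proposed tests with control of the FDR or of the expected number of falsely discovered variables (FDV). The theory of Lu and Li uses the inverse covariance matrix of the genetically predicted expressions. Their yeast application has 813 genes and 585 markers, so this inverse does not exist there. They also name weak instruments as a direction for further work, and warn about invalid ones. This raises the question studied here: which lists of genes can be reported when the instruments do not support tests of the individual genes?

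Other methods for many endogenous regressors obtain normal limits under rank or sensitivity conditions (Neykov et al., 2018; Gold et al., 2020; Belloni et al., 2022). Identification can sometimes be restored by sparsity (Pfister and Peters, 2022) or by a surplus of valid instruments (Kang et al., 2016; Mei et al., 2026). The confidence sets of Anderson and Rubin (1949) and Gautier and Rose (2021) remain valid without identification. Any confidence set yields simultaneous bounds on false discoveries, in the manner of Genovese and Wasserman (2006) and Goeman and Solari (2011). It is also known that groups of collinear variables can be tested when their members cannot (Meinshausen, 2015), and that effects can be counted before they can be located (Brennan et al., 2020). Nie and Wu (2023) found the limits of FDR control for independent tests. To my knowledge, the corresponding limits for an IV design have not been determined.

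This paper determines them through a family of *weak sets* of genes. Up to a negligible number of genes, the sets that the data allow to be simultaneously null are exactly the weak sets. The best attainable number of discoveries is then the value of a linear program, and the cost of a given list is an eigenvalue count. The usual diagnostic for IV strength is the smallest eigenvalue of the concentration matrix (Cragg and Donald, 1993; Stock and Yogo, 2005). For FDR control it is replaced by a quantile. When all $p$ genes are causal, the rank condition $\operatorname{rank}\Gamma=p$ becomes $\operatorname{rank}\Gamma>(1-\alpha)p$.

Section 2 describes the model and the procedure. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in Section 6.

## 2 IV Model and Methodology

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_0$ for the number of nonzero entries, and $\preceq$ for the positive semidefinite order. For an index set $N$, $x_N$ is a subvector, $V_{NN}$ is a principal submatrix, and $H_N$ consists of the rows of $H$ in $N$. We put $\varphi(N)=\sum_{j\in N}\varphi_j$.

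### 2.1 The Model and Its Weak Sets

We observe $2n$ independent copies of a centered vector $(Y,X,Z)\in\mathbb R^{1+p+q}$ satisfying
$$
Y=X^\top\beta+\eta,\qquad X=\Gamma^\top Z+E,\qquad \mathbb E ZE^\top=0 .
$$
Let $D=\Gamma^\top Z$, $\Sigma_D=\operatorname{Cov}(D)$, $B=\mathbb E ZX^\top$ and $a=\mathbb E Z\eta$. Instrument $l$ is invalid if $a_l\ne0$. We call $n\Sigma_D$ the concentration matrix.

Gene $j$ is null if $\beta_j=0$. For a rejection set $\hat R$, the FDV is the expected number of null genes in $\hat R$, and the FDR is the expected ratio of that number to $|\hat R|\vee1$. Since $\beta$ need not be identified, a model consists of both a law and a coefficient vector. Error guarantees must hold for every model in the class considered.

Fix a set $T$ of $s$ candidate genes, and let $S=\{j\in T:\beta_j\ne0\}$. For $t,L>0$ put
$$
A=A_{t,L}=\frac{n\Sigma_D}{t}+\frac{I}{L^2}.
$$
For $N\subset T$, define a symmetric matrix $K_N$, indexed by $N\cap S$, by
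$$
x^\top K_Nx=\min\{b^\top Ab:\ b\in\mathbb R^p,\ b_{N\cap S}=x,\ b_{N\setminus S}=0\}. \tag{1}
$$
Equivalently, $K_N$ is the $N\cap S$ block of $\{(A^{-1})_{NN}\}^{-1}$. Up to scaling and a ridge term, it is the concentration matrix of the causal genes in $N$ after the genes outside $N$ are partialled out.

Call $N$ **weak** if $K_N\preceq I$; this includes the case $N\cap S=\emptyset$. Thus any unit change in the causal effects in $N$ can be offset outside $N$, leaving a change of norm at most $L$ and IV signal at most $t$. Define
$$
v_{t,L}(\varphi)=\max_{N\text{ weak}}\varphi(N),\qquad
\mathcal V_{t,L}(r)=\min\{v_{t,L}(\varphi):\varphi\in[0,1]^T,\ \varphi(T)=r\}. \tag{2}
$$
Here $\varphi_j$ stands for the probability of reporting gene $j$. The function $\mathcal V_{t,L}$ is convex and 1-Lipschitz on $[0,s]$. It will turn out to be the price, in false discoveries, of $r$ discoveries.

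### 2.2 Bounding the False Discoveries in Every List

The procedure uses constants $M,\sigma,m,\delta$ from assumptions (A1) and (A2) below, a tolerance $\epsilon\in(0,1)$, and a scale $w\ge n\delta^2M^2$.

From the first $n$ observations compute an estimate $\hat B$ of $B$, a nonempty candidate set $J$, and a pilot estimate $\hat\theta$. The last two are arbitrary. A natural pilot is the naive Lasso of $Y$ on $X$, which ignores confounding. Set
$$
\hat V=\Big(\frac{n\hat B^\top\hat B}{w}+\frac I{M^2}\Big)^{-1},\quad
H=\frac nw\hat V\hat B^\top,\quad
G_1=(\hat V_{JJ})^{-1/2},\quad G_2=(\hat V_{JJ}+\epsilon^2I)^{-1/2}.
$$
On the other $n$ observations compute $\xi_i=H_JZ_iY_i$, their mean $\bar\xi$, and
$$
U=\frac1{n(n-1)}\sum_{i\ne i'}(\xi_i-\hat\theta_J)^\top G_2^2(\xi_{i'}-\hat\theta_J).
$$
The vector $\bar\xi$ is a ridge IV estimate. The statistic $U$ measures the error of the pilot, following the confidence balls of Robins and van der Vaart (2006). Put
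$$
\rho_1=2+\Big(\frac{\sigma^2|J|}{\epsilon w}\Big)^{1/2},\qquad
\rho_2=2+\Big(2U_++\frac{8\sigma^2|J|^{1/2}}{\epsilon w}\Big)^{1/2}.
$$
Let $\mathcal C$ be the set of $x\in\mathbb R^J$ for which some $a'$ with $\|a'\|_0\le m$ satisfies
$$
\|G_1(x+H_Ja'-\bar\xi)\|\le\rho_1,\qquad \|G_2(x+H_Ja'-\hat\theta_J)\|\le\rho_2. \tag{3}
$$
For $\varphi\in[0,1]^J$ define
$$
\hat v(\varphi)=\max_{x\in\mathcal C}\varphi(\{j:x_j=0\}),
$$
with $\hat v(\varphi)=\varphi(J)$ if $\mathcal C$ is empty. Every coordinate may vanish somewhere on $\mathcal C$. What matters is how many can vanish together.

### 2.3 Rejection Sets with FDR and FDV Control

Let $\hat{\mathcal V}(r)$ be the minimum of $\hat v(\varphi)$ subject to $\varphi(J)=r$. For FDR level $\alpha$, take the largest integer $r\le|J|$ with $\hat{\mathcal V}(r)\le\alpha r$. For FDV level $\kappa$, take the largest with $\hat{\mathcal V}(r)\le\kappa$. Then report a random set of exactly $r$ genes whose inclusion probabilities form a minimizing $\varphi$. Systematic sampling produces such a set.

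### 2.4 Implementation

Suppose $(X,Z)$ has bounded sub-Gaussian norm, and let $\tilde B$ be the sample version of $B$. Two first-stage estimators will be used, with $C_0$ a sufficiently large constant.

**(U) Unrestricted first stage.** If $p+q\le n$, take $\hat B=\tilde B$. Then $\|\hat B-B\|\le\delta=C_0\sqrt{(p+q)/n}$ with probability at least $1-2e^{-(p+q)}$ (Vershynin, 2012, Remark 5.40).

**(S) Sparse first stage.** Let $\log(npq)\le n$ and $\lambda=C_0\sqrt{\log(npq)/n}$. Suppose the sum of $\min(|B_{lj}|,\lambda)$ along each row and each column is at most $d\lambda$. This holds if each has at most $d$ nonzero entries. As in Bickel and Levina (2008), keep the entries of $\tilde B$ that exceed $2\lambda$ in absolute value.

By Bernstein's inequality, all entries of $\tilde B-B$ are at most $\lambda$ in absolute value with probability at least $1-1/n$. On that event $|\hat B_{lj}-B_{lj}|\le3\min(|B_{lj}|,\lambda)$. The row and column sums then give $\|\hat B-B\|\le\delta=3d\lambda$.

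For a given zero set and a given support of $a'$, (3) is a convex feasibility problem. After these sets are enumerated, $\hat{\mathcal V}$ is a linear program. The enumeration takes exponential time in general.

## 3 Theoretical Results

Limits are taken as $n,s\to\infty$. The constant $C\ge1$ and the level $\alpha\in(0,1)$ are fixed, and other quantities may depend on $n$.

- **(A1)** $\|\beta\|\le M$, $\operatorname{Cov}(ZY)\preceq\sigma^2I$ and $\|a\|_0\le m$.
- **(A2)** $\hat B$ depends only on the first-half values of $(X,Z)$, and $P(\|\hat B-B\|>\delta)\le\epsilon$.
- **(B1)** $C^{-1}\le\sqrt s\,|\beta_j|\le C$ for $j\in S$.
- **(B2)** The values $\sqrt s\,\beta_j$, $j\in S$, are drawn independently from densities bounded by $C$. The sets $S,T$, the vector $a$ and the law of $(X,Z)$ do not depend on the draw.
- **(B3)** $\sigma\le C$, $\operatorname{Cov}(Z)\succeq I/C$, $\binom qm\le C^s$ and $|J\triangle T|=o_P(s)$.
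- **(C1)** The data are Gaussian and $a=0$. The eigenvalues of $\operatorname{Cov}(Z)$ and of the covariance matrix $\Sigma_e$ of $(E,\eta)$ lie in $[C^{-1},C]$. Also $\|\Gamma\|\le C$, $\|\beta\|\le C$ and $s\le n$.

Only (A1) and (A2) are needed for error control. They involve no rank condition, no lower bound on instrument strength and no sparsity of $\beta$. Assumption (B1) is the natural scale for $s$ effects on a phenotype of bounded variance. Assumption (B2) makes the effects generic, as do the uniform draws in the simulations of Lu and Li. Probabilities under (B2) include the draw. Assumption (C1) is used for the lower bound, and it allows $\Gamma$ to have any rank.

The first lemma relates weak sets to eigenvalues. Let $k_R$ be the number of eigenvalues of $K_R$ that are at most 1.

**Lemma 1 (Weak sets and eigenvalues).** *Let $R\subset T$ and $\gamma\in(0,1)$.*

*(i) Every weak $N\subset R$ has $|N|\le|R\setminus S|+k_R$.*

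*(ii) Some $N\subset R$ with $|N|\ge|R\setminus S|+k_R-2\gamma s-1$ is weak when $A$ is replaced by $\gamma^3A$.*

The second lemma is the only place where the densities in (B2) are used.

**Lemma 2 (Small-ball bound).** *Assume (B1) and (B2). Let $Q$ be a fixed matrix with at least $l\ge1$ singular values of size $1/2$ or more. Then, for every vector $c$ and every $\omega>0$,*
$$
P(\|Q\beta_S-c\|\le\omega)\le C_1^s\omega^l,
$$
*where $C_1$ depends only on $C$.*

### 3.1 Error Control and Power

**Theorem 1 (Finite-sample error control).** *Assume (A1), (A2) and $n\ge2$. With probability at least $1-3\epsilon$,*
$$
\varphi(\{j\in J:\beta_j=0\})\le\hat v(\varphi)\qquad\text{for all }\varphi\in[0,1]^J.
$$
*The FDR procedure has $\mathrm{FDR}\le\alpha+3\epsilon$. If $|J|\le\bar s$ always, the FDV procedure has $\mathrm{FDV}\le\kappa+3\epsilon\bar s$.*

**Theorem 2 (Attainable discoveries).** *Assume (A1), (A2), (B1)–(B3) and $\epsilon\to0$. Suppose that either*

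*(a) $w\ge s$; or*

*(b) $w\ge\sqrt s$, $a=0$, $|T\setminus S|=o(s)$ and $\|\hat\theta_J-\beta_J\|=o_P(1)$.*

*Put $t=w/\epsilon^4$ and $L=M/\epsilon^2$. Then, uniformly over $\varphi\in[0,1]^J$ extended by zero,*
$$
\hat v(\varphi)\le v_{t,L}(\varphi_T)+m+o_P(s). \tag{4}
$$
*In particular, if $s/C\le r\le s$ and $\limsup\{\mathcal V_{t,L}(r)+m\}/r<\alpha$, the FDR procedure makes at least $r-o_P(s)$ discoveries.*

By Lemma 1, the bound for a list $R\subset J\cap T$ is at most
$$
|R\setminus S|+k_R+m+o_P(s).
$$
The three terms count null genes, weak directions and invalid instruments. Case (a) allows any confounding. Case (b) concerns laws at which the pilot is accurate. The procedure does not assume this accuracy, and Theorem 1 holds whether or not it occurs.

### 3.2 Lower Bounds and Sharp Thresholds

Let $P_0$ be a model satisfying (B1) and (C1). Let $\mathcal P$ be the class of Gaussian models with valid instruments and coefficient norm at most $M$ whose covariance matrix of $(Y,X,Z)$ is within operator distance 1 of that under $P_0$. Let $\mathcal P_0\subset\mathcal P$ consist of the models in which $(X,Z)$ has the same law as under $P_0$.

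**Theorem 3 (Lower bound for every design).** *Let $M\to\infty$ and $L=o(M)$. Suppose that either*

*(a) $t=o(s)$ and $\mathcal Q=\mathcal P$; or*

*(b) $t=o(\sqrt s)$ and $\mathcal Q=\mathcal P_0$.*

*For any procedure $\hat R$, possibly randomized, put $\varphi_j=P_0(j\in\hat R)$ for $j\in T$. Then*
$$
\sup_{\mathcal Q}\mathrm{FDV}\ge v_{t,L}(\varphi)-o(s).
$$
*If, under $P_0$, $|\hat R\setminus T|=o_P(s)$ and $|\hat R|\ge r-o_P(s)$, where $s/C\le r\le s$, then*
$$
\sup_{\mathcal Q}\mathrm{FDR}\ge\frac{\mathcal V_{t,L}(r)}r-o(1).
$$

The procedure here may be tailored to $P_0$. In case (b) the bound holds even if the first stage is known.

Theorems 2 and 3 meet in two settings. In both, take $m=0$, and let $M$ and $1/\epsilon$ tend to infinity at rate $s^{o(1)}$, as slowly as desired. Power is evaluated under (B1), (B2) and (C1).

- **Setting U.** The first stage is as in (U), with $q\le Cp$. All genes are candidates, so $J=T=\{1,\dots,p\}$ and $s=p$. Confounding is arbitrary. Take $w=C_0^2(p+q)M^2$ and put $t_*=s$.
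- **Setting S.** The first stage is as in (S), with $d^2M^2\log(npq)=o(\sqrt s)$, so $p$ and $q$ may far exceed $n$. Power is evaluated where $\beta$ has support $T=S$ and $\|\hat\theta-\beta\|=o_P(1)$. Take $w=t_*=\sqrt s$ and $J=\{j:|\hat\theta_j|\ge1/(2C\sqrt s)\}$.

In Setting S, $|J\triangle T|\le4C^2s\|\hat\theta-\beta\|^2=o_P(s)$, as (B3) requires. The naive Lasso is consistent, for instance, if there is in fact no confounding and $s\log p=o(n)$.

Call a procedure *valid* if its FDR is at most $\alpha+o(1)$ uniformly over the models satisfying (A1) and the first-stage condition of the setting. The fixed constants are taken large enough that this class contains $\mathcal P$ in Setting U and $\mathcal P_0$ in Setting S. Call $y\in(0,1]$ *attainable* if some valid procedure has $|\hat R|\ge ys-o_P(s)$ and $|\hat R\setminus T|=o_P(s)$.

**Corollary 1 (Discovery frontier).** *In either setting, suppose $\mathcal V_{t,L}(ys)/s$ has the same limit $f(y)$ for $(t,L)=(w/\epsilon^4,M/\epsilon^2)$ and for $(t,L)=(\epsilon^2t_*,\epsilon M)$. Then $y$ is attainable if $f(y)<\alpha y$, and it is not attainable if $f(y)>\alpha y$.*

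The two parameter pairs differ only by slowly growing factors. For the whole list, no convergence assumption is needed. Define $c_1\le\dots\le c_s$ as follows.

- In Setting U, they are the eigenvalues of $n(\Sigma_D)_{SS}$ together with one zero for each null gene.
- In Setting S, they are the eigenvalues of the Schur complement of $n\Sigma_D+\sqrt s\,M^{-2}I$ on $S$.

**Corollary 2 (Quantile condition).** *In either setting, $y=1$ is attainable if $c_{\lceil\alpha's\rceil}/w\to\infty$ for some $\alpha'\in(0,\alpha)$. It is not attainable if $c_{\lceil\alpha's\rceil}/t_*\to0$ for some $\alpha'\in(\alpha,1)$.*

In Setting S, attaining $y=1$ means recovering all but a vanishing fraction of the causal genes. For comparison, if $n\Sigma_D=cI$, the IV test of one gene has noncentrality of order $c/s$. So for $\sqrt s\ll c\ll s$ these tests have trivial power while the list can be certified. The list can still be certified if any fraction below $\alpha$ of its eigenvalues is set to zero.

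## 4 Examples

**Genes that share instruments.** Let $S=T$ and $\operatorname{Cov}(Z)=I$. Divide the genes into loci of a fixed size $g$, each with its own instruments. Suppose each block of $n\Sigma_D$ equals
$$
O\operatorname{diag}(s^{e_1},\dots,s^{e_g})O^\top
$$
for a fixed orthogonal matrix $O$. A missing instrument corresponds to $e_i=-\infty$. Write $t_*=s^{e_*}$, and assume that no $e_i$ equals $e_*$ and that $\epsilon M\to\infty$.

Let $\mathcal K$ be the span of the eigenvectors with $e_i<e_*$. For both parameter pairs in Corollary 1, $A$ tends to zero on $\mathcal K$ and to infinity on its orthogonal complement. A locus has finitely many subsets. Hence, for large $n$, a set $N$ is weak exactly when $b\mapsto b_N$ maps $\mathcal K$ onto $\mathbb R^N$. The two frontiers therefore coincide, and the weak sets are the independent sets of a matroid. Program (2) is then solved by the minimum-norm base of Fujishige (1980).

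**Proposition 1 (Gene-level costs).** *Suppose the weak sets are the independent sets of a matroid. Let $\ell$ be the point of least norm in the convex hull of the indicators of its bases. For integer $r$, $\mathcal V_{t,L}(r)$ is the sum of the $r$ smallest entries of $\ell$.*

The number $\ell_j$ acts as a local false discovery rate imposed by the design. Suppose a locus has $k$ weak directions in general position and contains $h$ genes of $T$. Each of those genes has $\ell_j=\min(1,k/h)$.

For example, take loci of 20 causal genes with 19 strong instruments in general position. No coefficient is identified. Yet nearly all genes can be reported at any FDR level above $0.05$, and no positive fraction is attainable at a level below $0.05$.

A bound on sparsity that is loose by a factor $g$ does not remove this cost. The alternatives constructed for Theorem 3 change coefficients only in loci that meet $S$, so they have at most $gs$ nonzero coefficients.

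**Invalid instruments.** Let $\Gamma=\operatorname{Cov}(Z)=I$. Any $m$ effects can be set to zero and attributed to the corresponding instruments without changing the law of the data. The term $m$ in (4) therefore cannot be reduced in general. Theorem 2 shows that the cost is no larger for other first stages, although one invalid instrument may then bias every IV estimate.

**Nongeneric effects.** If $\beta$ spans the kernel of $\Gamma$, a single missing instrument makes the data compatible with all genes being null. Some condition such as (B2) is thus needed for power. Theorem 1 continues to apply in this case.

## 5 Discussion

A list of causal genes can carry an error guarantee even when none of its members can be tested. The cost of imperfect instruments is a dimension count, and the relevant measure of strength is a quantile of the spectrum. First-stage sparsity also has a role beyond making estimation feasible. With an unrestricted first stage, even a perfect pilot leaves the threshold at $s$. With a sparse one, an accurate pilot lowers it to $\sqrt s$.

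The results have four limitations.

1. With a sparse first stage and an inconsistent pilot, the upper bound has threshold $s$ and the lower bound has threshold $\sqrt s$. They agree when no relevant direction has strength between these values. The intermediate range is not settled here.
2. The bounds are accurate to $o(s)$, so they do not describe FDV control at a fixed small level.
3. When $p\gg s$, optimality is among procedures that report genes from the candidate set.
4. The procedure needs the bounds in (A1) and (A2), has conservative constants, and takes exponential time. It establishes statistical limits. Whether they can be attained efficiently for general designs remains open.

## 6 Supplemental Materials: Proofs

We repeatedly use the following identity for a positive definite matrix $\Omega$:
$$
\min\{y^\top\Omega^{-1}y:y_N=z\}=z^\top(\Omega_{NN})^{-1}z. \tag{5}
$$

### 6.1 Proof of Lemma 1

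(i) The minimizer $b(x)$ in (1) is linear in $x$. Impose the further conditions $b_j(x)=0$ for $j\in(R\setminus S)\setminus N$. They leave a space of dimension at least $|N|-|R\setminus S|$. On this space the map $x\mapsto z=b(x)_{R\cap S}$ is injective, and
$$
z^\top K_Rz\le b(x)^\top Ab(x)\le\|x\|^2\le\|z\|^2.
$$
The Courant–Fischer theorem gives $k_R\ge|N|-|R\setminus S|$.

(ii) If $k_R<\gamma s$, take $N=R\setminus S$. Otherwise we use the Bourgain–Tzafriri restricted invertibility theorem, in the following form due to Spielman and Srivastava (2012).

> If $\Pi$ is an orthogonal projection of rank $k$ on $\mathbb R^h$ and $0<\gamma<1$, there is a set $N_1$ of at least $\lfloor(1-\gamma)^2k\rfloor$ coordinates with $\Pi_{N_1N_1}\succeq(\gamma^2k/h)I$.

We have $K_R^{-1}\succeq\Pi$ for a projection of rank $k_R$ on $\mathbb R^{R\cap S}$. Hence some $N_1\subset R\cap S$ of size at least $k_R-2\gamma s-1$ satisfies $(K_R^{-1})_{N_1N_1}\succeq\gamma^3I$. For $N=N_1\cup(R\setminus S)$, equations (1) and (5) give
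$$
K_N=\{(K_R^{-1})_{N_1N_1}\}^{-1}\preceq\gamma^{-3}I.
$$
Replacing $A$ by $\gamma^3A$ multiplies $K_N$ by $\gamma^3$. ∎

### 6.2 Proof of Lemma 2

On the event in question, the projection of $\sqrt s\,\beta_S$ onto the first $l$ right singular vectors of $Q$ lies in a fixed ball of radius $2\omega\sqrt s$. By (B1), the complementary projection lies in a ball of radius $C\sqrt s$.

In any dimension, a ball of radius $\sqrt s$ has volume at most $\int e^{\pi s-\pi\|x\|^2}dx=e^{\pi s}$. So $\sqrt s\,\beta_S$ lies in a set of volume at most $(2\omega)^lC^se^{2\pi s}$. Its density is at most $C^s$, and the bound follows. ∎

### 6.3 Proof of Theorem 1

Condition on the first half of the sample, and suppose $\|\hat B-B\|\le\delta$. The definitions give
$$
H\hat B=I-\hat V/M^2,\qquad \hat V=(w/n)HH^\top+\hat V^2/M^2.
$$
Let $G$ be $G_1$ or $G_2$. Since $G\hat V_{JJ}G\preceq I$, the second identity yields
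$$
\|GH_J\|\le\sqrt{n/w},\qquad \|G\hat V_J\|\le M.
$$
Because $\mathbb EZY=B\beta+a$, the mean of $\xi_i$ is
$$
\mu=\beta_J+H_Ja-\hat V_J\beta/M^2+H_J(B-\hat B)\beta.
$$
Writing $\varsigma^2=\sigma^2/w$, we obtain
$$
\|G(\mu-\beta_J-H_Ja)\|\le1+\delta M\sqrt{n/w}\le2,\qquad
\operatorname{Cov}(G\xi_i)\preceq n\varsigma^2I. \tag{6}
$$
By Markov's inequality, $\|G_1(\bar\xi-\mu)\|^2\le\varsigma^2|J|/\epsilon$ except with probability $\epsilon$.

Put $\Delta=\|G_2(\mu-\hat\theta_J)\|$. Then $\mathbb EU=\Delta^2$, and the Hoeffding decomposition gives
$$
\operatorname{Var}U\le4\varsigma^2\Delta^2+\frac{2|J|n^2\varsigma^4}{n(n-1)}\le4\varsigma^2\Delta^2+4|J|\varsigma^4.
$$
By Chebyshev's inequality, except with probability $\epsilon$,
$$
|U-\Delta^2|\le\frac{2\varsigma\Delta+2\varsigma^2|J|^{1/2}}{\sqrt\epsilon}
\le\frac{\Delta^2}2+\frac{4\varsigma^2|J|^{1/2}}\epsilon. \tag{7}
$$
This implies $\Delta\le\rho_2-2$. Together with (6), these bounds show that $(\beta_J,a)$ satisfies (3) with probability at least $1-3\epsilon$. This proves the first assertion.

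On that event, the expected number of null genes reported, given the data, is at most $\hat{\mathcal V}(r)$. The list has exactly $r$ members. Off the event, the false discovery proportion is at most 1 and the count is at most $\bar s$. Both error bounds follow. ∎

### 6.4 Proof of Theorem 2

**Step 1: zero sets impose approximate linear equations on $\beta$.** Work on the event constructed in Section 6.3, intersected with $|J|\le2s$. Its probability tends to one.

In case (a), $\rho_1^2=O(1/\epsilon)$. In case (b), (6) and $\|G_2\|\le1/\epsilon$ give $\Delta\le2+\|\hat\theta_J-\beta_J\|/\epsilon$. Then (7) gives
$$
\epsilon^2\rho_2^2=O(\epsilon+\|\hat\theta_J-\beta_J\|^2).
$$
Let $(G,\rho)$ be $(G_1,\rho_1)$ in case (a) and $(G_2,\rho_2)$ in case (b). In both cases $\epsilon\rho=o_P(1)$.

In this proof, $K_N$ and $k_N$ refer to $A_1=A_{w/\epsilon^2,M/\epsilon}$, and $V=A_1^{-1}$. We have
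$$
\Sigma_D=B^\top\operatorname{Cov}(Z)^{-1}B\preceq2C(\hat B^\top\hat B+\delta^2I),\qquad n\delta^2/w\le M^{-2}.
$$
It follows that $A_1\preceq3C\epsilon^2\hat V^{-1}$, or equivalently $\hat V\preceq3C\epsilon^2V$.

Take any $x\in\mathcal C$, with its vector $a'$, and put $y=x-\beta_J+H_J(a'-a)$. Since $(\beta_J,a)$ also satisfies (3), $\|Gy\|\le2\rho$. Define $N$ and $Q_N$ as follows.

- In case (a), $N=\{j\in J\cap T:x_j=0\}$ and $Q_N=(V_{NN})^{-1/2}$.
- In case (b), $N=\{j\in J\cap S:x_j=0\}$ and $Q_N=(V_{NN}+I)^{-1/2}$.

In either case, $N$ omits only $o_P(s)$ zeros of $x$, uniformly in $x$. By (5), $\|Q_Ny_N\|^2\le12C\epsilon^2\rho^2$. So there is a deterministic $\omega\to0$ such that, with probability tending to one, every $x\in\mathcal C$ satisfies
$$
\|Q_N(\beta_N+H_Na-H_Na')\|\le\omega. \tag{8}
$$

**Step 2: generic effects satisfy few such equations.** The columns of $Q_N$ indexed by $N\cap S$ have Gram matrix $K_N$ in case (a) and $(K_N^{-1}+I)^{-1}$ in case (b). They therefore form a matrix with at least $|N\cap S|-k_N$ singular values above $1/2$.

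Let $\Lambda$ be a set of $m$ instruments containing the support of $a'$. Let $\Pi_{N,\Lambda}$ project onto the orthogonal complement of the columns of $Q_NH_N$ indexed by $\Lambda$. Then (8) implies
$$
\|\Pi_{N,\Lambda}Q_N(\beta_N+H_Na)\|\le\omega. \tag{9}
$$
The projection changes $Q_N$ by a matrix of rank at most $m$, and $\beta_{N\setminus S}=0$. Thus the linear map applied to $\beta_S$ in (9) has at least
$$
l_N=|N\cap S|-k_N-m
$$
singular values above $1/2$.

For fixed $N\subset T$ and $\Lambda$, the coefficients in (9) depend on the data only through $\hat B$. By (A2) and (B2), $\hat B$ is independent of $\beta_S$. Choose $\gamma\to0$ so slowly that $\gamma\log(1/\omega)\to\infty$ and $\gamma^3\ge\epsilon^2$. Apply Lemma 2 conditionally on $\hat B$. The probability that (9) holds for some pair $(N,\Lambda)$ with $l_N>\gamma s$ is at most
$$
2^s\binom qm C_1^s\omega^{\gamma s}\longrightarrow0.
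$$
Hence, with probability tending to one, every set $N$ arising in Step 1 satisfies
$$
|N\setminus S|+k_N\ge|N|-m-\gamma s.
$$

**Step 3: conclusion.** By Lemma 1(ii), each such $N$ contains a set of size at least $|N|-m-3\gamma s-1$ that is weak for $\gamma^3A_1$. This set is also weak for $A_{t,L}=\epsilon^2A_1$. Since $0\le\varphi_j\le1$, inequality (4) follows.

For the last assertion, take a minimizer in (2). Set its entries outside $J$ to zero, and decrease the others until their total is an integer $r'\ge r-|T\setminus J|-1$. By (4),
$$
\hat{\mathcal V}(r')\le\mathcal V_{t,L}(r)+m+o_P(s).
$$
The right side is at most $\alpha r'$ with probability tending to one. ∎

### 6.5 Proof of Theorem 3

Fix $\gamma\in(0,1/2)$ and a sequence of weak sets $N$. Constants in this proof may depend on $C$ and $\gamma$. We construct a prior on $\mathcal Q$ with two properties:

1. The expected number of non-null genes in $N$ is at most $\gamma s$.
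2. The resulting law of the sample is at total variation distance $o(1)$ from its law under $P_0$.

Put $N_1=N\cap S$. If $|N_1|\le\gamma s$, the point mass at $P_0$ suffices, so assume otherwise.

**Step 1: the coefficients.** For $j\in N_1$, let $\zeta_j$ be independent, equal to $-1$ with probability $1-\gamma$ and to $(1-\gamma)/\gamma$ otherwise. Put $x_j=\beta_j\zeta_j$. These variables are centered and are $O(s^{-1/2})$, and $\|x\|$ is bounded above and away from zero. Hoeffding's lemma gives, for a fixed vector $z$ of bounded norm,
$$
\mathbb Ee^{\lambda z^\top x}\le e^{C_2\lambda^2/s},\qquad
\mathbb Ee^{\lambda(z^\top x)^2}\le(1-4C_2\lambda/s)^{-1/2}. \tag{10}
$$
The second bound holds for $0\le\lambda<s/(4C_2)$. It follows from the first by Gaussian integration.

Let $b=b(x)$ be the minimizer in (1). Since $N$ is weak,
$$
nb^\top\Sigma_Db\le t\|x\|^2,\qquad \|b\|\le L\|x\|. \tag{11}
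$$
These inequalities hold for every $x\in\mathbb R^{N_1}$, and $b$ is linear in $x$. The vector $\beta+b$ has norm at most $M$ for large $n$. It vanishes on $N$ except where $\zeta_j\ne-1$, which gives property 1.

Property 2 is proved by the second-moment method. Let $(x',b')$ be an independent copy of $(x,b)$. Let $\mathcal L_x$ be the likelihood ratio of the sample under the model constructed below, relative to $P_0$. It suffices to show that
$$
\mathbb E_{x,x'}\mathbb E_0\mathcal L_x\mathcal L_{x'}\le1+o(1).
$$
For centered jointly Gaussian variables $\chi,\chi'$ with variances $\nu,\nu'$, covariance $\varrho$ and $\nu\nu'\le1/16$,
$$
\mathbb Ee^{\chi\chi'}=\{(1-\varrho)^2-\nu\nu'\}^{-1/2}\le e^{\varrho+2\nu\nu'}. \tag{12}
$$
Indeed, $\chi\chi'$ is a combination of two independent squared standard normals with weights $(\varrho\pm\sqrt{\nu\nu'})/2$, and $-\log(1-u)\le u+u^2$ for $|u|\le1/2$.

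**Step 2: case (a).** Extend $u=x/\|x\|^2$ by zeros to $\mathbb R^p$, so that $u^\top b=1$. Replace $\Gamma$ by $\Gamma(I-bu^\top)$, keeping the law of $(Z,E,\eta)$. With $D$ still denoting the original $\Gamma^\top Z$, the new data are
$$
X=D-u\,b^\top D+E,\qquad Y=X^\top\beta+\eta.
$$
Now $X^\top b=E^\top b$, so
$$
Y=X^\top(\beta+b)+(\eta-E^\top b).
$$
This is a Gaussian model with valid instruments and coefficient $\beta+b$. By (11), $\operatorname{Var}(b^\top D)=O(t/n)=o(1)$. The covariance of the data therefore changes by $o(1)$, and the model belongs to $\mathcal P$ for large $n$.

Given $Z$, the vector $(X-D,\,Y-X^\top\beta)$ is normal with covariance $\Sigma_e$ and mean $(-u\,b^\top D,\,0)$. Let $F_1$ be the $N_1$ block of $\Sigma_e^{-1}$, and put
$$
c=\frac{x^\top F_1x'}{\|x\|^2\|x'\|^2}=O(1).
$$
By (11), $nb^\top\Sigma_Db'=t\,x^\top F_2x'$ for a fixed matrix with $\|F_2\|\le1$. Using (12) and $t\le n$,
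$$
\begin{aligned}
\mathbb E_0\mathcal L_x\mathcal L_{x'}
&=\big[\mathbb E\exp\{c\,(b^\top D)(b'^\top D)\}\big]^{2n}\\
&\le\exp\{2tc\,x^\top F_2x'+O(c^2t^2/n)\}\\
&\le\exp\big[C_3t\{(x^\top F_1x')^2+(x^\top F_2x')^2\}\big].
\end{aligned}
$$
Condition on $x'$, and apply the Cauchy–Schwarz inequality and the second bound in (10). The expectation is at most $1+O(t/s)=1+o(1)$.

**Step 3: case (b).** Let $\Sigma_E=\operatorname{Cov}(E)$ and $W=D-\Sigma_D\Sigma_E^{-1}E$. This vector is a function of $(X,Z)$, and
$$
\operatorname{Cov}(W)=\Sigma_D+\Sigma_D\Sigma_E^{-1}\Sigma_D\preceq C_4\Sigma_D.
$$
Keep $(X,Z)$ and add $W^\top b$ to $Y$. The new outcome is
$$
X^\top(\beta+b)+\{\eta+(W-X)^\top b\}.
$$
Since $W-X$ is a function of $E$, the instruments remain valid. The added term has variance $O(t/n)=o(1)$, so the model belongs to $\mathcal P_0$ for large $n$.

Given $(X,Z)$, the outcome is normal with variance $\sigma_0^2=\operatorname{Var}(\eta\mid E)\ge1/C$, and its mean has been shifted by $W^\top b$. By (11) and (12),
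$$
\mathbb E_0\mathcal L_x\mathcal L_{x'}
=\big[\mathbb E\exp\{(b^\top W)(b'^\top W)/\sigma_0^2\}\big]^{2n}
\le\exp\{t\,x^\top F_3x'+O(t^2/n)\},
$$
where $F_3$ is fixed and has bounded norm. By the first bound in (10) and $s\le n$, the expectation is at most $\exp\{O(t^2/s)\}=1+o(1)$.

**Step 4: the error rates.** Choose $N$ to attain $v_{t,L}(\varphi)$. By properties 1 and 2, the prior average of the FDV is at least
$$
\mathbb E_0|\hat R\cap N|-o(s)-\gamma s=v_{t,L}(\varphi)-o(s)-\gamma s.
$$
Since $\gamma$ is arbitrary, the first assertion follows.

For the FDR, choose a deterministic $e=o(s)$ such that the event
$$
\mathcal E=\{|\hat R|\ge r-e,\ |\hat R\setminus T|\le e\}
$$
has $P_0$-probability tending to one. For $j\in T$ put
$$
\psi_j=(r-e)\,\mathbb E_0\big[\mathbf 1_{\mathcal E}\mathbf 1\{j\in\hat R\}/|\hat R|\big].
$$
Then $\psi\in[0,1]^T$ and $\psi(T)=r-o(s)$. Since $\mathcal V_{t,L}$ is 1-Lipschitz, some weak $N$ has $\psi(N)\ge\mathcal V_{t,L}(r)-o(s)$.

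Under the prior built for this $N$, the false discovery proportion is at least
$$
\mathbf 1_{\mathcal E}\frac{|\hat R\cap N|}{|\hat R|}-\frac{\#\{\text{non-null genes in }N\}}{r-e}.
$$
The first term lies in $[0,1]$ and depends only on $\hat R$. Properties 1 and 2 therefore bound the average FDR below by
$$
\frac{\psi(N)-\gamma s}{r-e}-o(1).
$$
Letting $\gamma\downarrow0$ completes the proof. ∎

### 6.6 Proofs of the Corollaries and Proposition 1

*Corollary 1.* Attainability follows from Theorems 1 and 2, using case (a) in Setting U and case (b) in Setting S. Conversely, suppose a valid procedure attains $y$ under (B2). Then it attains $y$ along some deterministic sequence of draws of $\beta_S$. Theorem 3, applied to this sequence with $(t,L)=(\epsilon^2t_*,\epsilon M)$, gives $f(y)\le\alpha y$. ∎

*Corollary 2.* In Setting U, $K_T=A_{SS}$. Hence, for $L>1$,
$$
|T\setminus S|+k_T=\#\{i:c_i\le t(1-L^{-2})\}.
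$$
In Setting S, $k_T=\#\{i:c_i\le t\}$ whenever $t/L^2=\sqrt s/M^2$.

For the first assertion, let $\epsilon\to0$ so slowly that $w/\epsilon^4<c_{\lceil\alpha's\rceil}$. For the parameters of Theorem 2, Lemma 1(i) gives $\mathcal V_{t,L}(s)\le\alpha's$, and that theorem applies.

For the second assertion, choose $t=o(t_*)$ with $t\ge2c_{\lceil\alpha's\rceil}$. Take $L=2$ in Setting U and $L=M(t/\sqrt s)^{1/2}$ in Setting S. Then $L=o(M)$ and $|T\setminus S|+k_T\ge\alpha's$. Fix $\gamma<(\alpha'-\alpha)/2$. Lemma 1(ii) gives
$$
\mathcal V_{t/\gamma^3,\,L/\gamma^{3/2}}(s)\ge(\alpha'-2\gamma)s-1,
$$
and Theorem 3 excludes $y=1$. ∎

*Proposition 1.* Since $\ell$ is an average of indicators of bases, $v_{t,L}(\varphi)\ge\ell^\top\varphi$. This proves the lower bound.

Minimality of $\|\ell\|$ gives $\ell(N)\ge\|\ell\|^2$ for every base $N$, with equality for the bases occurring in that average. These bases therefore have minimum $\ell$-weight. By the greedy theorem for matroids, each meets every level set $R_u=\{j:\ell_j\le u\}$ in a maximal independent subset of $R_u$. Averaging gives $\ell(R_u)=v_{t,L}(\mathbf 1_{R_u})$.

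The lower bound is thus attained at $r=0$ and at each $r=|R_u|$. It is linear between consecutive such values, and $\mathcal V_{t,L}$ is convex, so equality holds throughout. ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.

Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *J. Econometrics* 228.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*. arXiv:2002.07297.

Cragg, J. G. and Donald, S. G. (1993). Testing identifiability and specification in instrumental variable models. *Econometric Theory* 9.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5.

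Gautier, E. and Rose, C. (2021). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. *J. Amer. Statist. Assoc.* 101.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *J. Econometrics* 217.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *J. Amer. Statist. Assoc.* 110.

Lu, J. and Li, H. (2019). Hypothesis testing in high-dimensional instrumental variables regression with an application to genomics data. arXiv:1910.09628.

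Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

Meinshausen, N. (2015). Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design. *J. R. Stat. Soc. B* 77.

Neykov, M., Ning, Y., Liu, J. S. and Liu, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. *Statist. Sci.* 33.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Pfister, N. and Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. *UAI*.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190.

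Stock, J. H. and Yogo, M. (2005). Testing for weak instruments in linear IV regression. In *Identification and Inference for Econometric Models*. Cambridge University Press.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

Wainberg, M. et al. (2019). Opportunities and challenges for transcriptome-wide association studies. *Nat. Genet.* 51.
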